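\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Ms}{\mathcal{M}^{\star}}
\newcommand{\Mh}{\widehat{\mathcal{M}}}
\newcommand{\Mb}{\overline{\mathcal{M}}}
\newcommand{\cls}{\mathfrak{M}}
\newcommand{\Con}{\mathscr{C}_{\mathcal{M}_{\varepsilon}}}
\newcommand{\TV}{\mathrm{TV}}

\title{A Short Proof of Robust Policy Improvement\\ for Model-Based Offline Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

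\begin{document}
\maketitle

\begin{abstract}
Model-based offline reinforcement learning (RL) trains a policy on a mixture of logged and simulated data, so its guarantees must control both sampling error and model error. The robust policy improvement theorem for the algorithm MICRO is such a guarantee. Its published proof uses an infinite telescoping sum of hybrid returns and imports two further results, one on maximum likelihood and one on the empirical MDP. This paper gives a one-page proof that imports nothing. One linear identity for the mixed visitation distribution handles both errors, and one Cauchy--Schwarz inequality handles the fitted model. The three constants that the theorem leaves in $\mathcal{O}(\cdot)$ become explicit. The constant of the sampling term depends on the discount factor. A two-state example shows that this dependence is necessary and that our constant is optimal within a factor of $48$.
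\end{abstract}

\section{Introduction}

Offline RL has only a fixed dataset to learn from. Model-based methods enlarge it with transitions drawn from a fitted model, and they compensate for the errors of that model by a penalty \citep{mopo,combo}. MICRO \citep{micro} obtains its penalty from a robust Bellman operator. Its main theorem bounds the loss of the learned policy against any competitor by a penalty term, a sampling term and a model term.

The published proof compares two MDPs with the true one separately. For the fitted MDP, it switches dynamics at time $i$, sums over $i$, and quotes a maximum likelihood theorem. For the empirical MDP, it quotes a lemma of \citet{domain}. However, the two dynamics enter the unpenalized objective only through visitation distributions, and these satisfy linear equations. Therefore, \emph{can the theorem be read off from the equation of the mixed distribution?}

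This paper shows that it can. The contributions are the following.
\begin{itemize}
\item The theorem is proved from the definitions, using the triangle inequality, the Cauchy--Schwarz inequality and a union bound. The whole proof is in Appendices \ref{app:flow} and \ref{app:main}.
\item The bound has explicit constants and holds for all policies simultaneously. The original approximate realizability assumption on $Q$-functions is not needed.
\item The meaning of $\mathcal{O}(\cdot)$ in the sampling term is settled. The theorem is true if the hidden constant may depend on the discount factor, and false if it may not.
\end{itemize}

\section{Related Work}

\textbf{Model-based offline RL:} MOPO \citep{mopo} is the origin of the telescoping argument in the MICRO proof. COMBO \citep{combo} studies an interpolation between the fitted and empirical MDPs and supplies the sampling error coefficients. \citet{cppo} and \citet{armor} measure coverage by ratios of model errors. The standard analysis in this area, surveyed by \citet[Section 4.7]{jiangxie}, first bounds a mean squared model error and then passes to returns through value functions.

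\smallskip\noindent
\textbf{Simulation lemmas:} Bounds on the return gap between two MDPs go back to \citet{ks}, and \citet{lp} give the tight form for uniform errors. Comparing visitation distributions instead of values is also known. \citet{cpo} do so for two policies, and \citet{fr} use the contraction of the Bellman flow operator in model-based RL. The computation closest to ours is the subtraction of two flow equations, as in \citet[Appendix G.7]{wei}. Proposition \ref{prop:flow} applies this device to a mixture.

\smallskip\noindent
\textbf{Maximum likelihood estimation:} MICRO relies on \citet[Theorem 21]{flambe}, also used by \citet{count}. That theorem covers adaptively collected data and is proved by decoupling, in the tradition of \citet{zhang}. Shorter proofs in squared Hellinger distance are known for independent data \citep[Proposition B.1]{fbm}. Our Lemma \ref{lem:mle} keeps only their classical core, which is the Bhattacharyya bound for two hypotheses \citep{kailath} and the Cauchy--Schwarz step of Le Cam's inequality \citep[Lemma 2.3]{tsybakov}.

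\smallskip\noindent
\textbf{This work:} The only earlier proof of the theorem that we know is that of \citet{micro}, and we keep its last step, which uses the optimality of the learned policy. The tools above are not new. Our contribution is a shorter route through them, together with Proposition \ref{prop:lower}. The route differs from the original proof, and from one assembled from the standard analysis, in three ways: 1) The mixed distribution is compared with the true one once, which replaces two return-gap lemmas and their recombination. 2) No value function, hybrid process or telescoping series appears. 3) The mean model error is treated as a total variation distance between two laws of one sample and is bounded directly. This removes the intermediate squared-error theorem and the conversion back to a first moment.

\section{Preliminaries}

\textbf{Markov Decision Process:} All MDPs share the standard Borel spaces $\cS$ and $\cA$, the initial distribution $\mu_0$ and the discount factor $\gamma\in(0,1)$. The true MDP is $\Ms$, and its reward $r$ takes values in $[0,R_{\max}]$. The class $\Pi$ is any set of policies $\pi:\cS\to\Delta(\cA)$. An MDP $\cM$ with dynamics $T_{\cM}$ and a policy $\pi$ define the kernel $P^\pi_{\cM}(ds',da'\mid s,a)=T_{\cM}(ds'\mid s,a)\,\pi(da'\mid s')$. The visitation distribution $d^\pi_{\cM}=(1-\gamma)\sum_{t\ge0}\gamma^t(\mu_0\otimes\pi)(P^\pi_{\cM})^t$ satisfies, on separating the term $t=0$,
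\begin{equation}\label{eq:flow}
d^\pi_{\cM}=(1-\gamma)\,\mu_0\otimes\pi+\gamma\, d^\pi_{\cM}P^\pi_{\cM}.
\end{equation}
The return $J(\cM,\pi)$ is the mean reward of $\cM$ under $d^\pi_{\cM}$, divided by $1-\gamma$.

\smallskip\noindent
\textbf{Total Variation:} For a finite signed measure $\sigma$, write $\|\sigma\|=\frac12\|\sigma\|_1$, so that $\TV(p,q)=\|p-q\|$. A Markov kernel does not increase this norm, and $|\E_p r-\E_q r|\le R_{\max}\|p-q\|$ for distributions $p$ and $q$. The mean error of $\cM$ under $\rho\in\Delta(\cS\times\cA)$ is
\[
\ell(\rho,\cM)=\E_{(s,a)\sim\rho}\Big[\TV\big(T_{\Ms}(\cdot\mid s,a),\,T_{\cM}(\cdot\mid s,a)\big)\Big].
\]

\smallskip\noindent
\textbf{Model-Based Offline RL:} The dataset $\cD$ has $n$ transitions from a behavior policy $\mu$, of which $|\cD(s,a)|$ start at $(s,a)$. Put $\nu=d^\mu_{\Ms}$. The \emph{fitted} MDP $\Mh$ has reward $r$ and maximizes the likelihood $\prod_iT_{\cM}(s_i'\mid s_i,a_i)$ over a model class $\cls$, where densities are taken with respect to a fixed $\sigma$-finite measure $\lambda$ on $\cS$. The \emph{empirical} MDP $\Mb$ uses the observed transition frequencies and mean rewards $\bar r$. At unvisited pairs, its dynamics and bounded rewards are arbitrary. The uncertainty set $\cM_\varepsilon$ consists of the MDPs whose dynamics are at Wasserstein distance $\mathbb{W}_p<\varepsilon$ from $T_{\Ms}$ at every pair.

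\section{Problem Formulation}

Fix a mixing weight $f\in[0,1]$, a coefficient $\beta\ge0$ and a level $\delta\in(0,1)$. As in \citet{micro}, the interpolant $\cM_f$ has visitation distribution and return
\[
d^\pi_{\cM_f}=f\,d^\pi_{\Mh}+(1-f)\,d^\pi_{\Mb},\qquad
J(\cM_f,\pi)=fJ(\Mh,\pi)+(1-f)J(\Mb,\pi),
\]
and the learned policy is
\begin{equation}\label{eq:policy}
\pi^\dag\in\operatorname*{arg\,max}_{\pi\in\Pi}\Big\{J(\cM_f,\pi)-\frac{f\gamma\beta}{1-\gamma}\,\eta(\pi)\Big\}.
\end{equation}
In MICRO, $\eta(\pi)$ is the mean under $d^\pi_{\Mh}$ of a penalty built from worst-case $Q$ values. Here $\eta$ may be any real function on $\Pi$, and it may depend on the data.

\begin{assumption}[Data and model class]\label{ass}
(i) The transitions are independent, with $(s_i,a_i)\sim\nu$ and $s_i'\sim T_{\Ms}(\cdot\mid s_i,a_i)$. (ii) The class $\cls$ is finite and contains $\Ms$. (iii) The fitted MDP lies in $\cM_\varepsilon$.
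\end{assumption}

These conditions are implicit in the original theorem. Conditions (i) and (ii) are the setting of the likelihood bound that its proof quotes, where $|\cls|$ is written $|\cM|$. Condition (iii) is used when that proof applies the concentrability coefficient to $\Mh$. Appendix \ref{app:discussion} shows that (iii) can be dropped when $\cS$ is bounded.

The theorem is stated in terms of two kinds of coefficients, from \citet{combo} and \citet{micro} respectively.

\begin{definition}[Sampling error coefficients]\label{def:sampling}
$C_{r,\delta}$ and $C_{T,\delta}$ are any nonnegative numbers such that, with probability at least $1-\delta/2$, every pair $(s,a)$ satisfies
\begin{equation}\label{eq:sampling}
|\bar r(s,a)-r(s,a)|\le\frac{C_{r,\delta}}{\sqrt{|\cD(s,a)|}},\qquad
\big\|T_{\Mb}(\cdot\mid s,a)-T_{\Ms}(\cdot\mid s,a)\big\|_1\le\frac{C_{T,\delta}}{\sqrt{|\cD(s,a)|}}.
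\end{equation}
The sampling error of a policy is $\omega(\pi)=\E_{d^\pi_{\Mb}}\big[(C_{r,\delta}+R_{\max}C_{T,\delta})/\sqrt{|\cD(s,a)|}\,\big]$.
\end{definition}

\begin{definition}[Policy concentrability coefficient]\label{def:con}
With $0/0$ read as $0$,
\[
\Con(\pi)=\sup_{\cM\in\cM_\varepsilon}\frac{\ell(d^\pi_{\cM},\cM)}{\ell(\nu,\cM)}.
\]
\end{definition}

Every other division by zero is read as $+\infty$. A term whose weight $f$ or $1-f$ is zero is omitted.

\section{Methodology}

\subsection{Reformulation for the Mixed Distribution}

Eq.~\eqref{eq:flow} is linear and has the same constant term for every MDP. The mixture $d^\pi_{\cM_f}$ therefore solves the equation of the true MDP, up to a residual that collects both errors.

\begin{proposition}[Error of the mixed distribution]\label{prop:flow}
For any dynamics $T_{\Ms},T_{\Mh},T_{\Mb}$ and any policy $\pi$,
\[
\big\|d^\pi_{\cM_f}-d^\pi_{\Ms}\big\|\le\frac{\gamma}{1-\gamma}\Big[f\,\ell\big(d^\pi_{\Mh},\Mh\big)+(1-f)\,\ell\big(d^\pi_{\Mb},\Mb\big)\Big].
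\]
\end{proposition}

Appendix \ref{app:flow} gives the proof. The two errors on the right are exactly those controlled by Definitions \ref{def:con} and \ref{def:sampling}.

\subsection{Theoretical Analysis}

\begin{theorem}[Robust policy improvement]\label{thm:main}
Let $\kappa=\max\big\{1,\frac{\gamma}{2(1-\gamma)}\big\}$. Under Assumption \ref{ass}, with probability at least $1-\delta$, every $\pi\in\Pi$ satisfies
\begin{align*}
J(\Ms,\pi)-J(\Ms,\pi^\dag)\le{}&
\underbrace{\frac{f\gamma\beta}{1-\gamma}\big[\eta(\pi)-\eta(\pi^\dag)\big]}_{\Delta_1}
+\underbrace{\kappa\cdot\frac{1-f}{1-\gamma}\big[\omega(\pi)+\omega(\pi^\dag)\big]}_{\Delta_2}\\
&+\underbrace{\sqrt2\,\gamma\cdot\frac{fR_{\max}}{(1-\gamma)^2}\sqrt{\frac{2\log(|\cls|/\delta)}{n}}\,\big[\Con(\pi)+\Con(\pi^\dag)\big]}_{\Delta_3}.
\end{align*}
\end{theorem}

Appendix \ref{app:main} gives the proof. This is Theorem 1 of \citet{micro}, with its three $\mathcal{O}(\cdot)$ constants equal to $1$, $\kappa$ and $\sqrt2\gamma$. The constant $\kappa$ is $1$ when $\gamma\le2/3$. The proof also shows that it can be taken to be $1$ for every $\gamma$ if the factor $\frac{\gamma}{2(1-\gamma)}$ is absorbed into $C_{T,\delta}$.

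The original appendix arrives at the constant $1$ in $\Delta_2$ without such a rescaling. We do not prove that version, because it is false, as is any version with a constant independent of $\gamma$.

\begin{proposition}[Necessity of $\kappa$]\label{prop:lower}
Let $n\ge400$, $\gamma=n/(n+1)$, $f=0$ and $\delta=1/4$. There is a two-state, two-action instance satisfying Assumption \ref{ass}, with coefficients satisfying Definition \ref{def:sampling} and a policy $\pi\in\Pi$, such that with probability at least $1/2$,
\[
J(\Ms,\pi)-J(\Ms,\pi^\dag)\ \ge\ \frac{\kappa}{48}\cdot\frac{\omega(\pi)+\omega(\pi^\dag)}{1-\gamma}\ >\ 0.
\]
\end{proposition}

Here $\Delta_1=\Delta_3=0$, so $\Delta_2$ must cover the whole loss. The instance is given in Appendix \ref{app:lower} and plays no part in the proof of Theorem \ref{thm:main}.

\section{Conclusion}

The robust policy improvement theorem for MICRO follows from one linear identity and one likelihood comparison. The argument uses nothing about the penalty, so it applies to every method with an objective of the form \eqref{eq:policy}. It also gives the correct dependence of the sampling term on the discount factor. Like the original theorem, it concerns the exact maximizer of \eqref{eq:policy} and does not cover the optimization error of a neural implementation.

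\begin{thebibliography}{99}\small

\bibitem[Achiam et al.(2017)]{cpo}
J. Achiam, D. Held, A. Tamar, and P. Abbeel. Constrained policy optimization. In \emph{ICML}, 2017.

\bibitem[Agarwal et al.(2020)]{flambe}
A. Agarwal, S. Kakade, A. Krishnamurthy, and W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. In \emph{NeurIPS}, 2020. arXiv:2006.10814.

\bibitem[Bhardwaj et al.(2023)]{armor}
M. Bhardwaj, T. Xie, B. Boots, N. Jiang, and C.-A. Cheng. Adversarial model for offline reinforcement learning. In \emph{NeurIPS}, 2023.

\bibitem[Fan and Ramadge(2020)]{fr}
T.-H. Fan and P. J. Ramadge. A contraction approach to model-based reinforcement learning. arXiv:2009.08586, 2020.

\bibitem[Foster et al.(2024)]{fbm}
D. J. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024.

\bibitem[Jiang and Xie(2025)]{jiangxie}
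N. Jiang and T. Xie. Offline reinforcement learning in large state spaces: Algorithms and guarantees. arXiv:2510.04088, 2025.

\bibitem[Kailath(1967)]{kailath}
T. Kailath. The divergence and Bhattacharyya distance measures in signal selection. \emph{IEEE Transactions on Communication Technology}, 15(1):52--60, 1967.

\bibitem[Kearns and Singh(2002)]{ks}
M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. \emph{Machine Learning}, 49:209--232, 2002.

\bibitem[Kim and Oh(2023)]{count}
B. Kim and M. Oh. Model-based offline reinforcement learning with count-based conservatism. In \emph{ICML}, 2023. arXiv:2307.11352.

\bibitem[Liu et al.(2023a)]{domain}
X.-Y. Liu, X.-H. Zhou, et al. DOMAIN: Mildly conservative model-based offline reinforcement learning. arXiv:2309.08925, 2023.

\bibitem[Liu et al.(2023b)]{micro}
X.-Y. Liu, X.-H. Zhou, G. Li, H. Li, M.-J. Gui, T.-Y. Xiang, D.-X. Huang, and Z.-G. Hou. MICRO: Model-based offline reinforcement learning with a conservative Bellman operator. arXiv:2312.03991, 2023.

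\bibitem[Lobel and Parr(2024)]{lp}
S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.

\bibitem[Tsybakov(2009)]{tsybakov}
A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Uehara and Sun(2021)]{cppo}
M. Uehara and W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. arXiv:2107.06226, 2021.

\bibitem[Wei(2025)]{wei}
H. Wei. Semiparametric off-policy inference for optimal policy values under possible non-uniqueness. arXiv:2505.13809, 2025.

\bibitem[Yu et al.(2020)]{mopo}
T. Yu, G. Thomas, L. Yu, S. Ermon, J. Zou, S. Levine, C. Finn, and T. Ma. MOPO: Model-based offline policy optimization. In \emph{NeurIPS}, 2020.

\bibitem[Yu et al.(2021)]{combo}
T. Yu, A. Kumar, R. Rafailov, A. Rajeswaran, S. Levine, and C. Finn. COMBO: Conservative offline model-based policy optimization. In \emph{NeurIPS}, 2021. arXiv:2102.08363.

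\bibitem[Zhang(2006)]{zhang}
T. Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34(5):2180--2210, 2006.

\end{thebibliography}

\appendix

\section{Proofs}

For a given policy $\pi$, write $d^\star,\hat d,\bar d,d_f$ for its visitation distributions in $\Ms,\Mh,\Mb,\cM_f$, and $P^\star,\hat P,\bar P$ for its kernels in the first three.

\subsection{Proof of Proposition \ref{prop:flow}}\label{app:flow}

Add Eq.~\eqref{eq:flow} for $\Mh$, $\Mb$ and $\Ms$ with weights $f$, $1-f$ and $-1$. The constant terms cancel, leaving
\[
d_f-d^\star=\gamma\,(d_f-d^\star)P^\star+\gamma f\,\hat d\,(\hat P-P^\star)+\gamma(1-f)\,\bar d\,(\bar P-P^\star).
\]
All three kernels draw the action from the same policy, so the row $(s,a)$ of $P^\pi_{\cM}-P^\star$ has norm $\TV(T_{\Ms}(\cdot\mid s,a),T_{\cM}(\cdot\mid s,a))$. The triangle inequality gives
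\[
\|d_f-d^\star\|\le\gamma\|d_f-d^\star\|+\gamma f\,\ell(\hat d,\Mh)+\gamma(1-f)\,\ell(\bar d,\Mb),
\]
which rearranges to the claim. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:mle}
Every $\cM\in\cls$ satisfies $\Pr(\Mh=\cM)\le\big(1-\ell(\nu,\cM)^2\big)^{n/2}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:mle}]
For $x=(s,a,s')$, put $p(x)=T_{\Ms}(s'\mid s,a)$ and $q(x)=T_{\cM}(s'\mid s,a)$. These are probability densities with respect to $\nu\otimes\lambda$, and $\frac12\int|p-q|=\ell(\nu,\cM)=:\ell$. Hence $\int\min(p,q)=1-\ell$ and $\int\max(p,q)=1+\ell$. The sample has density $\prod_ip(x_i)$. Since $\Ms\in\cls$, the model $\cM$ can be selected only where $\prod_ip(x_i)\le\prod_iq(x_i)$, and there the density is at most $\prod_i\sqrt{p(x_i)q(x_i)}$. As $pq=\min(p,q)\max(p,q)$, the Cauchy--Schwarz inequality gives
\[
\Pr(\Mh=\cM)\le\Big(\int\!\sqrt{pq}\Big)^{n}\le\Big(\int\min(p,q)\int\max(p,q)\Big)^{n/2}=(1-\ell^2)^{n/2}.\qedhere
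\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\tau=2\sqrt{\log(|\cls|/\delta)/n}$. At most $|\cls|-1$ models have $\ell(\nu,\cM)>\tau$. By Lemma \ref{lem:mle}, each is selected with probability at most $e^{-n\tau^2/2}=(\delta/|\cls|)^2$, for a total of at most $\delta^2/4$. So with probability at least $1-\delta$, both $\ell(\nu,\Mh)\le\tau$ and Eq.~\eqref{eq:sampling} hold.

On this event, take any $\pi\in\Pi$. Since $\Mh\in\cM_\varepsilon$, Definition \ref{def:con} gives $\ell(\hat d,\Mh)\le\tau\,\Con(\pi)$. Also $(1-\gamma)J(\cM_f,\pi)=\E_{d_f}[r]+(1-f)\E_{\bar d}[\bar r-r]$. Proposition \ref{prop:flow} and then Eq.~\eqref{eq:sampling} yield
\begin{align}
(1-\gamma)&\big|J(\cM_f,\pi)-J(\Ms,\pi)\big|
\le R_{\max}\|d_f-d^\star\|+(1-f)\,\E_{\bar d}|\bar r-r|\notag\\
&\le\frac{f\gamma R_{\max}}{1-\gamma}\,\tau\,\Con(\pi)
+(1-f)\,\E_{\bar d}\Big[|\bar r-r|+\frac{\gamma R_{\max}}{2(1-\gamma)}\big\|T_{\Mb}-T_{\Ms}\big\|_1\Big]\notag\\
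&\le\frac{f\gamma R_{\max}}{1-\gamma}\,\tau\,\Con(\pi)+(1-f)\,\kappa\,\omega(\pi).\label{eq:eval}
\end{align}
The event does not depend on the policy, so Eq.~\eqref{eq:eval} holds for $\pi^\dag$ as well. By Eq.~\eqref{eq:policy}, $J(\cM_f,\pi)-J(\cM_f,\pi^\dag)\le\Delta_1$. By Eq.~\eqref{eq:eval}, replacing $\cM_f$ with $\Ms$ in these two returns adds at most $\Delta_2+\Delta_3$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}

\textbf{The instance:} The process starts in state $1$, and state $0$ is absorbing with reward $0$. In state $1$, the \emph{safe} action pays $3/4$ and stays. The \emph{risky} action pays $1$, moves to state $0$ with probability $1/n$, and otherwise stays. Rewards are observed exactly. Take $R_{\max}=1$ and $\cls=\{\Ms\}$, and let $\Pi$ consist of the two constant policies. Since $\gamma=n/(n+1)$, we have $\kappa=n/2$ and
\[
J(\Ms,\pi_{\rm safe})=\frac{3(n+1)}4,\qquad
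J(\Ms,\pi_{\rm risky})=\frac1{1-\gamma(1-1/n)}=\frac{n+1}2.
\]
Let $\mu$ be uniform. Then $\nu$ gives state $1$ the mass $(1-\gamma)/\big(1-\gamma(1-\frac1{2n})\big)=2/3$, so each action in that state has mass $1/3$. Let $N_{\rm safe}$ and $N_{\rm risky}$ be the counts of these two pairs, and let $X$ count the observed moves from $1$ to $0$.

\smallskip\noindent
\textbf{The coefficients:} Only the risky pair has a random transition. Given $N_{\rm risky}=N\ge1$, the count $X$ is binomial with parameters $N$ and $1/n$. The $L_1$ error $Z=2|X/N-1/n|$ at this pair therefore satisfies $\E[NZ^2\mid N]\le4/n$. By Markov's inequality, $\sqrt N Z>6/\sqrt n$ has probability at most $1/9<\delta/2$. Thus $C_{r,\delta}=0$ and $C_{T,\delta}=6/\sqrt n$ satisfy Definition \ref{def:sampling}.

\smallskip\noindent
\textbf{The loss:} We have $\Pr(X\ge1)\le\E X=1/3$. Each of the two counts has mean $n/3$ and variance $2n/9$, so by Chebyshev's inequality it falls below $n/4$ with probability at most $32/n$. Hence, with probability at least $2/3-64/n\ge1/2$, we have $X=0$ and both counts are at least $n/4$. On this event, neither action leaves state $1$ in $\Mb$. So $\pi^\dag=\pi_{\rm risky}$, and both policies have $0<\omega\le12/n$. For $\pi=\pi_{\rm safe}$,
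\[
\frac{\kappa}{48}\cdot\frac{\omega(\pi)+\omega(\pi^\dag)}{1-\gamma}\le\frac n{96}\cdot\frac{24(n+1)}n=\frac{n+1}4=J(\Ms,\pi)-J(\Ms,\pi^\dag),
\]
as claimed. \qed

\section{Further Discussion}\label{app:discussion}

\textbf{The missing factor in the original proof:} The factor $\kappa$ is lost in Lemma 3 of \citet{micro}, the quoted bound $|J(\Ms,\pi)-J(\Mb,\pi)|\le\omega(\pi)/(1-\gamma)$. For $\pi_{\rm risky}$ on the event above, the left side is $(n+1)/2$ and the right side is below $13$. The failure does not depend on choosing a small coefficient. With any fixed $C_{T,\delta}\ge1$, the quantity $[\omega(\pi)+\omega(\pi^\dag)]/(1-\gamma)$ is $\mathcal{O}(\sqrt n)$, while the loss is still $(n+1)/4$. The original approximate realizability assumption does not exclude the example either, since its function class contains every function with values in $[0,1/(1-\gamma)]$, including the optimal $Q$-function.

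\medskip\noindent
\textbf{The confidence level:} Definition \ref{def:sampling} reserves half of $\delta$ for the likelihood event. If the coefficients are instead calibrated so that Eq.~\eqref{eq:sampling} fails with probability $\delta$, the same proof gives confidence $1-\delta-\delta^2/4$. The original proof intersects two events of level $\delta$ each, which gives $1-2\delta$.

\medskip\noindent
\textbf{A fitted model outside the uncertainty set:} Assumption \ref{ass}(iii) can be weakened to $W:=\sup_{s,a}\mathbb{W}_p(T_{\Ms},T_{\Mh})<\infty$, which always holds when $\cS$ is bounded. Let $\cM^{(t)}$ have dynamics $(1-t)T_{\Ms}+tT_{\Mh}$. Its Wasserstein distance from $\Ms$ is at most $t^{1/p}W$, so it lies in $\cM_\varepsilon$ for small $t>0$. Since $\ell(\rho,\cM^{(t)})=t\,\ell(\rho,\Mh)$ for every $\rho$, Definition \ref{def:con} gives $\ell(d^\pi_{\cM^{(t)}},\Mh)\le\tau\,\Con(\pi)$ on the event of Appendix \ref{app:main}.

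With $f=1$, Proposition \ref{prop:flow} compares any two MDPs. It shows that $\|d^\pi_{\cM^{(t)}}-d^\star\|\le\gamma t/(1-\gamma)$, and letting $t\to0$ gives $\ell(d^\star,\Mh)\le\tau\,\Con(\pi)$. Applied with $\Ms$ and $\Mh$ exchanged, and then to $\Mb$, it gives
\[
\|\hat d-d^\star\|\le\frac{\gamma}{1-\gamma}\,\tau\,\Con(\pi),\qquad
\|\bar d-d^\star\|\le\frac{\gamma}{1-\gamma}\,\ell(\bar d,\Mb).
\]
Averaging with weights $f$ and $1-f$ recovers the bound on $\|d_f-d^\star\|$ used in Eq.~\eqref{eq:eval}, so Theorem \ref{thm:main} holds with the same constants.

\end{document}
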